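# Proper Online Learning under the Exponential Family: Minimax Regret via Posterior Expectations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A forecaster who uses an exponential family rarely has data generated by it. The Bayesian posterior predictive still has logarithmic regret, but it usually lies outside the model. Azoury and Warmuth (1999) expected logarithmic regret to be attainable in general by *proper* forecasts, which stay inside the model. We settle this question for every exponential family on a finite sample space. The answer depends on one geometric quantity, the facial index $\kappa\ge1$. The minimax regret over $T$ rounds is $\Theta(\ln T)$ if $\kappa=1$ and $\Theta(T^{(\kappa-1)/(2\kappa-1)})$ otherwise. Forecasting with the posterior expectation of the natural parameter attains the optimal exponent without knowledge of $\kappa$. A hierarchical log-linear model admits logarithmic regret exactly when it is decomposable. For the three-spin Ising model the minimax regret is $\Theta(T^{1/3})$, whereas the posterior mode suffers $\Omega(\sqrt T)$.

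## 1. Introduction

Forecasters are often required to report a member of a given model, for example because its parameters will be interpreted or passed to another procedure. In online density estimation, the forecaster chooses a parameter, observes an outcome and pays the negative log-likelihood. Regret compares the total loss with that of the best parameter in hindsight, on an arbitrary sequence of outcomes.

The standard Bayesian solution averages densities over the posterior. However, a mixture of Ising models is generally not an Ising model, and most exponential families share this defect. Azoury and Warmuth (1999; 2001) therefore studied the posterior mode. They proved logarithmic bounds for Bernoulli, Gaussian and Gamma models, and suggested that the general case "should give log(T)-style bounds" (1999, Section 3.4). Takimoto and Warmuth (2000) obtained such bounds for one-dimensional families. To our knowledge, the multi-dimensional problem with unrestricted parameters has remained open, even for finitely many outcomes.

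Our starting point comes from distributionally robust optimisation. Dellaporta, O'Hara and Damoulas (2025) average the Kullback–Leibler (KL) divergence over the posterior, instead of averaging the density. For conjugate exponential families, this average is the divergence to a single member of the model plus a non-negative constant, and both are obtained by differentiating the posterior normaliser. We integrate their identity along the path of posterior updates. The price of staying in the model then becomes a sum of posterior variances, which we control geometrically. This leads to three results.

1. We define the *facial index* $\kappa$ and show that it determines, up to constants, the minimax regret of every exponential family on a finite sample space. It also determines the minimax excess KL risk of proper estimation under misspecification.
2. We show that a self-tuned posterior-expectation forecaster is rate-optimal when $\kappa=1$, and optimal up to a factor smaller than $\sqrt{\ln T}$ otherwise. A second forecaster, which knows $\kappa$, removes this factor.
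3. We show that every non-decomposable hierarchical model has regret $\Omega(T^{1/3})$, and that the posterior mode can be polynomially suboptimal however its prior strength is tuned.

## 2. Background

Outcomes with the same sufficient statistic can be merged without changing the regret. We therefore let the sample space be a set $\mathcal X\subset\mathbb R^d$ of $N$ points with affine hull $\mathbb R^d$, where $d\ge1$. The model is
$$p_\eta(x)=h(x)\exp(\eta^\top x-A(\eta)),\qquad \eta\in\mathbb R^d,$$
with $h$ scaled so that $1\le h\le H$. We use the loss
$$\ell_\eta(x)\triangleq A(\eta)-\eta^\top x=-\ln p_\eta(x)+\ln h(x).$$
It is affine in $x$, non-negative on $\mathcal X$, and gives the same regret as the log loss. Throughout, $c,C>0$ and all implied constants depend only on $(\mathcal X,h)$, and $T\ge2$. Sets such as $\{g\le a\}$ are subsets of $\mathcal X$.

For a weight vector $n\in[0,\infty)^{\mathcal X}$ with total $\nu$, let $L(n)\triangleq\inf_\eta\sum_xn(x)\ell_\eta(x)$. If all weights are positive, the infimum is attained at a unique $\eta^*(n)$. The distribution $q_n\triangleq p_{\eta^*(n)}$ has the same mean as $n/\nu$, and
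$$\sum_xn(x)\ell_\eta(x)=L(n)+\nu\,d_{\rm KL}(q_n\Vert p_\eta).\tag{1}$$

A proper forecaster knows $T$ and chooses $\eta_t$ from $x_1,\dots,x_{t-1}$. We study
$$\textit{(Online)}\qquad \mathcal R_T\triangleq\inf_{\text{forecasters}}\ \max_{x_{1:T}}\Big[\sum_{t=1}^T\ell_{\eta_t}(x_t)-\inf_\eta\sum_{t=1}^T\ell_\eta(x_t)\Big].$$
In the batch version, an estimator $\tilde\eta$ sees $T$ independent draws from an arbitrary distribution $p$ on $\mathcal X$:
$$\textit{(Batch)}\qquad \mathcal E_T\triangleq\inf_{\tilde\eta}\ \sup_p\Big[\mathbb E\,d_{\rm KL}(p\Vert p_{\tilde\eta})-\inf_\eta d_{\rm KL}(p\Vert p_\eta)\Big].$$

Nearest to this paper is the literature on plug-in codes. For one-parameter families and a fixed i.i.d. source, Grünwald and de Rooij (2005) and Grünwald and Kotłowski (2010) showed that properness multiplies the coefficient of $\ln T$ by a ratio of source variance to model variance. Kotłowski and Grünwald (2011) treated individual sequences under boundedness assumptions. On a compact parameter set, logarithmic regret follows from strong convexity (Hazan et al., 2007). In all these results the rate remains logarithmic. We show that the variance ratio can diverge near the boundary of the model and change the rate.

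Polynomial lower bounds are known for proper logistic regression. Hazan et al. (2014) proved them for horizons up to exponential in the parameter radius, and Foster et al. (2018) and Mourtada and Gaïffas (2022) avoided them through improper prediction. Our two-point lower bound is in the spirit of Hazan et al. Their hard covariates vary with the horizon, whereas we fix an arbitrary finite model and find its exact rate.

The mean of an exponential-weights distribution is an established predictor (Hazan et al., 2007; van der Hoeven et al., 2018), and our restart rule follows van Erven et al. (2011). The form of our exponents is familiar from margin conditions (Tsybakov, 2004). Here the exponent is a property of the model, and nothing is assumed about the data.

## 3. Proper Forecasting with Conjugate Posteriors

For positive weights $n$, define
$$F(n)\triangleq-\ln\int\exp\Big(-\sum_xn(x)\ell_\eta(x)\Big)d\eta,\qquad \Pi_n(d\eta)\triangleq\exp\Big(F(n)-\sum_xn(x)\ell_\eta(x)\Big)d\eta.$$
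This is the conjugate distribution with hyperparameters $\tau=\sum_xn(x)x$ and $\nu$ (Diaconis and Ylvisaker, 1979). Given a tempering level $\rho\in(0,1]$, we start from the all-ones vector $n_0=\mathbf 1$ and update $n_t=n_{t-1}+\rho\mathbf 1_{x_t}$, where $\mathbf 1_x$ is the indicator of $x$.

### 3.1. Forecasting via Posterior Predictive

When $\rho=1$, the loss of the posterior predictive telescopes to $F(n_T)-F(n_0)$. The following bound is proved in Appendix B.2.

**Proposition 3.1.** *For all $n\ge0$ with total $\nu$ and all $\lambda>0$,*
$$L(n+\lambda\mathbf 1)\le L(n)+C\lambda\ln(2+\nu/\lambda),\qquad F(\mathbf 1+n)-F(\mathbf 1)\le L(n)+C\ln(2+\nu).$$

The second inequality recovers the $O(\ln T)$ regret of the improper predictive. The first shows that charging the comparator a fixed conjugate penalty, as Azoury and Warmuth do, changes the regret by only $O(\ln T)$.

### 3.2. Forecasting via Posterior Expectation

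Following Dellaporta et al. (2025, Lemma 3.5), put $\hat\eta(n)\triangleq\mathbb E_{\Pi_n}[\eta]$ and $G(n)\triangleq\mathbb E_{\Pi_n}[A(\eta)]-A(\hat\eta(n))\ge0$. In our coordinates their identity reads
$$\frac{\partial F}{\partial n(y)}=\mathbb E_{\Pi_n}[\ell_\eta(y)]=\ell_{\hat\eta(n)}(y)+G(n)\qquad\text{for every }y\in\mathcal X.\tag{2}$$
So one member of the model does at least as well, on every outcome, as the infinitesimal Bayesian update. The *posterior-expectation (PE) forecaster* plays $\eta_t=\hat\eta(n_{t-1})$.

**Lemma 3.2.** *The gap $\Delta_t\triangleq\ell_{\eta_t}(x_t)-(F(n_t)-F(n_{t-1}))/\rho$ of the PE forecaster equals*
$$\Delta_t=\int_0^\rho\Big(1-\frac s\rho\Big)\operatorname{Var}_{\eta\sim\Pi_{n_{t-1}+s\mathbf 1_{x_t}}}[\ell_\eta(x_t)]\,ds-G(n_{t-1}).$$

*Proof.* We have $\partial^2F/\partial n(y)^2=-\operatorname{Var}_{\Pi_n}[\ell_\eta(y)]$. Apply Taylor's formula with integral remainder and substitute (2). ∎

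### 3.3. The Facial Index

For $S\subseteq\mathcal X$, let $\operatorname{cl}(S)$ consist of the points of $\mathcal X$ in the smallest face of $\operatorname{conv}\mathcal X$ containing $S$. This face is exposed, and the barycentre of $S$ lies in its relative interior. For non-empty $S$ this gives two descriptions:

- **(F1)** $y\in\operatorname{cl}(S)$ if and only if there are distributions $r$ on $S$ and $r'$ on $\mathcal X$ with equal means and $r'(y)>0$.
- **(F2)** $y\notin\operatorname{cl}(S)$ if and only if some affine $f$, non-negative on $\mathcal X$, has $f=0$ on $S$ and $f(y)=1$.

Suppose the fitted model puts substantial mass only on $S$. Data with the same mean can visit all of $\operatorname{cl}(S)$, but the mass on $S$ pins down the loss only on the affine hull $\operatorname{aff}(S)$. The next definition measures this mismatch.

**Definition 3.3** (Facial index). A *certificate of value $k\ge1$* is an affine function $g$, non-negative on $\mathcal X$, together with a point
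$$y\in\operatorname{cl}\{g\le1\}\setminus\operatorname{aff}\{g<k\}.$$
The *facial index* $\kappa$ is the supremum of these values. We write $\alpha\triangleq(\kappa-1)/(2\kappa-1)$.

Taking $g\equiv1$ shows that $\kappa\ge1$. The index does not depend on $h$. Two lemmas, proved in Appendices B.1 and B.3, prepare the main theorem.

**Lemma 3.4.** *The index $\kappa$ is finite and is attained by a certificate. Moreover, for some $c_1\in(0,1/2]$:*

1. *If $g$ is affine and non-negative on $\mathcal X$, $a>0$ and $y\in\operatorname{cl}\{g\le a\}$, then $g(y)\le Ca$ and $y\in\operatorname{aff}\{g\le\kappa a\}$.*
2. *If distributions $p,q$ have equal means, then $y\in\operatorname{cl}\{q\ge c_1p(y)\}$ for every $y\in\mathcal X$.*
3. *If $U\subseteq\mathcal X$ and $y\in\mathcal X\cap\operatorname{aff}(U)$, then $|f(y)|\le C\max_U|f|$ for every affine $f$.*

In particular, $\kappa=1$ exactly when $\operatorname{cl}(S)\subseteq\operatorname{aff}(S)$ for every set $S$ cut from $\mathcal X$ by a half-space.

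**Lemma 3.5** (Posterior variance). *Let $w(z)=1/z$ for $z\ge1$ and $w(z)=(1-\ln z)^2$ for $0<z\le1$. For all $n\ge\mathbf 1$ with total $\nu$ and all $y\in\mathcal X$,*
$$\operatorname{Var}_{\Pi_n}[\ell_\eta(y)]\le C\,w\big(n(y)^\kappa\nu^{1-\kappa}\big).$$

A quadratic approximation at the mode would give $1/z$ throughout. The lemma shows that the posterior variance grows only polylogarithmically as $z\to0$, which is what makes tempering effective.

**Theorem 3.6.** *For every exponential family on a finite sample space,*
$$\mathcal R_T=\begin{cases}\Theta(\ln T)&\text{if }\kappa=1,\\ \Theta\big(T^{(\kappa-1)/(2\kappa-1)}\big)&\text{if }\kappa>1,\end{cases}\qquad\text{and}\qquad\mathcal E_T=\Theta\big(T^{-\kappa/(2\kappa-1)}\big).$$

The next three subsections give the ingredients, and Appendix B.6 assembles them.

### 3.4. Tempering Level Selection

The gaps $\Delta_t$ are observable, so they can be used to choose $\rho$. The *self-tuned* PE forecaster starts with $\rho=1$. Once the gaps accumulated since the last restart exceed $(\ln T)/\rho$, it halves $\rho$ and resets the weights to $\mathbf 1$.

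**Theorem 3.7.** *The self-tuned PE forecaster has regret at most $C\ln T$ if $\kappa=1$, and at most $C(T\ln T)^\alpha$ if $\kappa>1$.*

*Proof sketch.* For fixed $\rho$, Proposition 3.1 bounds the regret by $C(\ln T)/\rho+\sum_t\Delta_t$. When $\kappa>1$, Lemmas 3.2 and 3.5 bound the sum by $C(N+\rho T)^{1-1/\kappa}$. The restarts balance the two terms. Appendix B.4 gives the complete argument. ∎

### 3.5. Removing the Logarithmic Factor

Tempering limits the sensitivity of the forecast to very rare outcomes. If $\kappa$ is known, the same effect can be obtained by thickening the tail of the exponential function. Appendix C constructs this forecaster, which solves one convex program in $d+1$ variables per round.

**Proposition 3.8.** *If $\kappa>1$, some proper forecaster has regret at most $CT^\alpha$.*

### 3.6. Worst-case Distributions

An optimal certificate yields a source that gives $y$ probability of order $\epsilon$, although its best approximation in the model gives $y$ probability $O(\epsilon^\kappa)$. Perturbing the source by order $\epsilon^\kappa$ changes that approximation appreciably, but takes order $\epsilon^{1-2\kappa}$ observations to detect. Appendix B.5 turns this into the following bound.

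**Proposition 3.9.** *If $\kappa>1$, then $\mathcal E_T\ge cT^{\alpha-1}$ and $\mathcal R_T\ge cT^\alpha$. The regret bound holds in expectation even for randomised forecasters and i.i.d. outcomes.*

## 4. Examples

We now compute or bound $\kappa$ for standard models. The proofs are in Appendix A.

### 4.1. The Three-spin Ising Model

**Proposition 4.1.**

1. *Let $N=d+2$ and $\mathcal X=\mathcal X_+\sqcup\mathcal X_-$. Suppose $\sum_{\mathcal X_+}a_xx=\sum_{\mathcal X_-}a_xx$, with positive weights summing to one on each side. Then $\kappa=\max 1/(a_y+a_{y'})$, over distinct $y,y'$ on the same side.*
2. *For $k>1$, the set $\{(0,0),(1,0),(k,1),(k,-1),(2k,0)\}$ has $\kappa=k$. Hence every regret exponent in $(0,1/2)$ occurs with $d=2$.*

Consider $m\ge3$ binary variables with all interactions except the $m$-way one. The only affine relation equates the averages over even and odd configurations, so $\kappa=2^{m-2}$. The case $m=3$ is the Ising model on a triangle with external fields. It has $\mathcal R_T=\Theta(T^{1/3})$ and $\mathcal E_T=\Theta(T^{-2/3})$.

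This model separates the posterior expectation from the posterior mode. Both algorithms of Azoury and Warmuth play the member of the model with mean
$$\frac{\nu_0\mu_0+\sum_{s<t}x_s}{\nu_0+t-1}.\tag{3}$$
Tempering only rescales $\nu_0$ in this formula.

**Proposition 4.2.** *Fix an interior mean $\mu_0$ of the three-spin Ising model. For all large $T$ and every $\nu_0>0$, the forecaster (3) has worst-case regret at least $c(\mu_0)\sqrt T$.*

### 4.2. Hierarchical Log-linear Models

Take finitely many variables, each with a finite number of states, at least two. Let $\mathcal K$ be a simplicial complex on them containing all singletons. In the hierarchical model of $\mathcal K$, the affine functions are the sums of terms that each depend on one set of variables in $\mathcal K$. The model is *decomposable* if $\mathcal K$ is the clique complex of a chordal graph.

**Theorem 4.3.** *Decomposable models have $\kappa=1$. All other hierarchical models have $\kappa\ge2$, and hence $\mathcal R_T=\Omega(T^{1/3})$. The fully connected Ising model with external fields on $J\ge3$ spins has $\kappa\ge J/8$.*

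Thus an Ising model with external fields has logarithmic proper regret exactly when its graph is a forest. For complete graphs the exponent tends to $1/2$.

## 5. Discussion

We determined the minimax rates of proper online and batch density estimation for all exponential families on finite sample spaces. The logarithmic regret anticipated by Azoury and Warmuth holds precisely when every half-space cut of the sample space spans a face. Otherwise the cost of properness is polynomial, and the posterior expectation attains the correct exponent.

Our constants depend on the model and can be exponentially large in the number of variables. We make no claim of efficient computation in large graphical models. We also leave open whether the logarithmic factor in Theorem 3.7 is necessary for the PE forecaster, and what replaces $\kappa$ on infinite sample spaces.

# Supplementary Material

Appendix A treats the models of Section 4. Appendix B proves the general results, apart from Proposition 3.8, which is proved in Appendix C. Neither B nor C depends on A.

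## A. Special Cases

### A.1. Proof of Proposition 4.1

*Part 1.* The given relation is the only affine relation up to scale. A function $g$ on $\mathcal X$ is therefore affine exactly when $\sum_{\mathcal X_+}a_xg(x)=\sum_{\mathcal X_-}a_xg(x)$.

Take distinct $y,y'$ on one side, say $\mathcal X_+$, and let $k=1/(a_y+a_{y'})$. Set $g=1$ on $\mathcal X_-$, $g=k$ on $\{y,y'\}$ and $g=0$ elsewhere. Then $g$ is affine, and $y\in\operatorname{cl}\{g\le1\}$ by (F1). The affine function $\mathbf 1_y/a_y-\mathbf 1_{y'}/a_{y'}$ vanishes on $\{g<k\}$ but not at $y$. Hence $\kappa\ge k$.

Conversely, take a certificate $(g,y)$ of value $k>1$, say with $y\in\mathcal X_+$. Take $r,r'$ from (F1) for $S=\{g\le1\}$. Since $y\notin S$, the difference $r'-r$ is an affine relation that is positive at $y$. It is thus negative on $\mathcal X_-$, which forces $\mathcal X_-\subseteq S$. As $y\in\operatorname{aff}(\mathcal X\setminus\{y\})$, some other $y'\in\mathcal X_+$ has $g(y')\ge k$. Therefore
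$$k(a_y+a_{y'})\le\sum_{\mathcal X_+}a_xg(x)=\sum_{\mathcal X_-}a_xg(x)\le1.$$

*Part 2.* The set consists of the vertices of a rhombus with centre $(k,0)$ and the interior point $z=(1,0)$. The first coordinate, with $y=(k,1)$, is a certificate of value $k$.

Now let $(g,y)$ have value $k'>1$. Then $\{g<k'\}$ is collinear. Its subset $S=\{g\le1\}$ does not lie in an edge, since otherwise $\operatorname{cl}(S)=S$. If $g(k,0)\le1$, then $S$ would contain an end of each diagonal and, being collinear, would lie in an edge. So $g(k,0)>1$.

It follows that $S$ contains no opposite vertices, so $z\in S$. Since $g(z)\le1<g(k,0)$, also $(0,0)\in S$. Hence $\{g<k'\}$ lies on the horizontal axis, and
$$k'\le\tfrac12\big(g(k,1)+g(k,-1)\big)=kg(z)-(k-1)g(0,0)\le k.\qquad∎$$

### A.2. Proof of Proposition 4.2

Here $h\equiv1$, and constants may depend on $\mu_0$. Call the four even configurations $a,b,y,y'$.

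Suppose $\nu_0>\sqrt T$, and present $a$ in every round. The comparator's infimal loss is zero. For $t\le\sqrt T$, the mean (3) lies on the segment from $\mu_0$ to $(\mu_0+a)/2$, which is a compact subset of the interior. Each of these rounds costs at least $c$.

Suppose $\nu_0\le\sqrt T$. Write $\mu_0$ as the mean of a positive distribution $p_0$, and let $n_t=\nu_0p_0+\sum_{s\le t}\mathbf 1_{x_s}$. The forecast is $\eta^*(n_{t-1})$. By (1), its loss is
$$L(n_t)-L(n_{t-1})+(\nu_0+t)\,d_{\rm KL}(q_{n_t}\Vert q_{n_{t-1}}),$$
as in Azoury and Warmuth (1999, Lemma 3.1). Since $L$ is superadditive, the regret is at least the sum of the last terms.

First present at most $\sqrt T+1$ copies of $y$ or $y'$, so that $|n(y)-n(y')|\le1$. Next present $\lfloor T/4\rfloor$ copies each of $a$ and $b$. Then alternate $y,y'$ for $\lfloor\sqrt T\rfloor$ rounds, and finish arbitrarily.

During the alternation, $\nu=\Theta(T)$. The vector $p=n/\nu$ has $p(a),p(b)\ge1/3$, and its other entries are $O(T^{-1/2})$. The fit $q=q_n$ differs from $p$ by a multiple of the $\pm1$ parity vector, and $q\ge0$ forces this multiple to be $O(T^{-1/2})$.

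Every member of the model satisfies $\prod_{\rm even}q=\prod_{\rm odd}q$, so $q(y)q(y')=O(T^{-2})$. Also
$$q(y)-q(y')=\frac{n(y)-n(y')}{\nu}=O(1/T).$$
Hence both $q(y)$ and $q(y')$ are $O(1/T)$. Each alternating round changes their difference by at least $c/T$. Since $d_{\rm KL}(q'\Vert q)\ge\sum_x(\sqrt{q'(x)}-\sqrt{q(x)})^2$, each such round contributes at least $c$ to the regret. ∎

### A.3. Proof of Theorem 4.3

We may take $h\equiv1$. A decomposable model is exactly the set of positive distributions that factorise along a suitable directed acyclic graph (Lauritzen, 1996, Chapter 3). Applying Laplace's add-one rule to each row of each conditional probability table is therefore proper. Its regret is a sum of finitely many multinomial regrets, each $O(\ln T)$. Proposition 3.9 then forces $\kappa=1$.

For the remaining claims, observe that passing to a face cannot increase $\kappa$. Indeed, extend a certificate on the face affinely, and add a large multiple of an affine function that vanishes on the face and is positive elsewhere on $\mathcal X$. Both level sets are unchanged, so by (F1) we obtain a certificate for $\mathcal X$. Restricting the states of a variable defines a face. So does requiring two adjacent binary variables to be equal.

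If $\mathcal K$ is not decomposable, there are two cases.

- It has a minimal non-member of size $m\ge3$. Restrict these variables to two states and fix all others. The resulting face has index $2^{m-2}\ge2$ by Proposition 4.1.
- Its graph has a chordless cycle of length at least four. Restrict the cycle's variables to two states, fix all others, and impose equality along all but three edges of the cycle. The resulting face is the three-spin model, of index $2$.

For the complete graph, take the largest odd $m$ with $2^{m-1}-1\le J$, and fix any surplus spins. Index the remaining spins $\sigma_I\in\{0,1\}$ by the non-empty sets $I\subset\{1,\dots,m\}$ with $|I|\le(m-1)/2$.

On binary inputs, $uv-2us-2vs+3s$ is non-negative and vanishes exactly when $s=uv$. The constraints $\sigma_I=\prod_{i\in I}\sigma_{\{i\}}$ therefore define a face. Its affine functions are the polynomials of degree at most $m-1$ in $m$ bits. Hence $\kappa\ge2^{m-2}\ge J/8$. ∎

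## B. Proofs of the General Results

### B.1. Proof of Lemma 3.4

For each of the finitely many pairs $(S,y)$ with $y\in\operatorname{cl}(S)$, fix $r,r'$ from (F1). Any affine $g$ that is non-negative on $\mathcal X$ satisfies $r'(y)g(y)\le\mathbb E_{r'}g=\mathbb E_rg\le\max_Sg$. This proves $g(y)\le Ca$.

For each triple $(S,U,y)$ with $y\in\operatorname{cl}(S)\setminus\operatorname{aff}(U)$, consider the linear program that maximises $k\ge1$ over affine $g$ subject to
$$g\ge0\text{ on }\mathcal X,\qquad g\le1\text{ on }S,\qquad g\ge k\text{ on }\mathcal X\setminus U.$$
It is feasible, and it is bounded because $k\le g(y)\le C$. Its feasible points are certificates, and every certificate is feasible for some triple. There are finitely many triples, so $\kappa$ is finite and attained.

If $y\in\operatorname{cl}\{g\le a\}$ were outside $\operatorname{aff}\{g\le\kappa a\}$, then, as $\mathcal X$ is finite, $(g/a,y)$ would be a certificate of value greater than $\kappa$. This proves part 1.

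For part 2, fix a function from (F2) for each non-empty $S$ and each $y\notin\operatorname{cl}(S)$. Let $B\ge1$ bound all these functions on $\mathcal X$, and put $c_1=1/(NB)$. The set $S=\{q\ge c_1p(y)\}$ is non-empty. If $y\notin\operatorname{cl}(S)$, the corresponding $f$ gives the contradiction
$$p(y)\le\mathbb E_pf=\mathbb E_qf<NBc_1p(y)=p(y).$$

For part 3, fix one affine representation of $y$ for each of the finitely many pairs $(U,y)$. ∎

**A consequence for the mode.** Let $n$ be positive, $\ell^*=\ell_{\eta^*(n)}$, and
$$S=\{q_n\ge c_1n(y)/\nu\},\qquad a=\ln\frac{H\nu}{c_1n(y)}.$$
Since $e^{-\ell^*}\le q_n\le He^{-\ell^*}$, parts 1 and 2 give
$$y\in\operatorname{cl}(S),\qquad\max_S\ell^*\le a,\qquad\ell^*(y)\le Ca,\qquad y\in\operatorname{aff}\{q_n\ge c\,(n(y)/\nu)^\kappa\}.\tag{4}$$

### B.2. Proof of Proposition 3.1

Evaluate the objective for $n+2s\mathbf 1$ at the minimiser for $n+s\mathbf 1$. By (4),
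$$L(n+2s\mathbf 1)-L(n+s\mathbf 1)\le s\sum_y\ell_{\eta^*(n+s\mathbf 1)}(y)\le Cs\ln(2+\nu/s).$$
Sum over $s=\lambda2^{-j}$, $j\ge1$. Exchanging two infima shows that $L(n+s\mathbf 1)\downarrow L(n)$ as $s\downarrow0$. This gives the first inequality.

The map $\eta\mapsto\sum_x(1+n(x))\ell_\eta(x)$ is $C(N+\nu)$-Lipschitz. Integrating over the ball of radius $1/(N+\nu)$ about its minimiser gives $F(\mathbf 1+n)\le L(\mathbf 1+n)+d\ln(N+\nu)+C$. Apply the first inequality with $\lambda=1$, and note that $F(\mathbf 1)$ is a constant. ∎

### B.3. Proof of Lemma 3.5

Use the notation of (4), and put $q=q_n$ and $z=n(y)^\kappa\nu^{1-\kappa}$. By (1), $\Pi_n$ has density proportional to $e^{-V}$, where $V(\eta)=\nu\,d_{\rm KL}(q\Vert p_\eta)$.

The function $V$ is convex and vanishes at the mode $\eta^*$, so $V(\eta^*+2u)\ge2V(\eta^*+u)$. A change of variables gives $\int e^{-V/2}\le2^d\int e^{-V}$. Hence $\mathbb E_{\Pi_n}(1+V)^2\le C$.

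Fix $\eta$ and let $f=\ell_\eta-\ell^*$. The variance is at most $\mathbb E_{\Pi_n}f(y)^2$, so it suffices to prove
$$|f(y)|\le C(1+V)\sqrt{w(z)}.\tag{5}$$
Because $qe^{-f}=p_\eta$ sums to one,
$$V=\nu\sum_xq(x)\big(e^{-f(x)}-1+f(x)\big).\tag{6}$$
The inequality $e^{-u}-1+u\ge\frac13\min(u^2,|u|)$ now shows that
$$\nu q(x)\ge\theta\quad\Longrightarrow\quad|f(x)|\le\sqrt{3V/\theta}+3V/\theta.\tag{7}$$

*Case $z\ge1$.* By (4), $y\in\operatorname{aff}\{\nu q\ge cz\}$. Then (7) and Lemma 3.4(3) give (5).

*Case $z<1$.* Since $n(y)\ge1$, we have $\nu q\ge c_1$ on $S$. By (7), $|f|\le C(1+V)$ there. The non-negative affine function $g=\ell^*+\ell_\eta$ is thus at most $2a+C(1+V)$ on $S$. As $\kappa a\le\ln(\nu/z)+C$, Lemma 3.4(1) gives $y\in\operatorname{aff}(U)$, where
$$U=\{g\le2\ln(\nu/z)+C(1+V)\}.$$
We bound $f$ on both sides at each $x\in U$.

- *Upper bound.* If $\ell^*(x)\le\ln\nu$, then $\nu q(x)\ge1$ and (7) gives $f(x)\le C(1+V)$. Otherwise $f(x)=g(x)-2\ell^*(x)\le2\ln(1/z)+C(1+V)$.
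- *Lower bound.* Suppose $f(x)\le-2$. Then $e^{-f(x)}-1+f(x)\ge e^{-f(x)}/2$, so (6) gives $2V\ge\nu p_\eta(x)\ge\nu e^{-\ell_\eta(x)}$. Hence $\ell_\eta(x)\ge\ln\nu-2V$, and $-f(x)=g(x)-2\ell_\eta(x)\le2\ln(1/z)+C(1+V)$.

So $\max_U|f|\le2\ln(1/z)+C(1+V)$, and Lemma 3.4(3) gives (5). ∎

### B.4. Proof of Theorem 3.7

Consider one epoch between restarts, with level $\rho$, and put $M=N+\rho T$. Telescoping $F$, and using Proposition 3.1 and the homogeneity of $L$, bounds the regret in this epoch by
$$C(\ln T)/\rho+\sum_t\Delta_t.\tag{8}$$

The function $w$ is decreasing, and the total weight never exceeds $M$. In the rounds with outcome $y$, the coordinate $n(y)$ traverses non-overlapping subintervals of $[1,M]$. Lemmas 3.2 and 3.5 and $G\ge0$ therefore give
$$\sum_t\Delta_t\le CN\int_1^Mw(u^\kappa M^{1-\kappa})\,du\le\begin{cases}C\ln T,&\kappa=1,\\ CM^{1-1/\kappa},&\kappa>1.\end{cases}\tag{9}$$
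For $\kappa>1$ we substituted $u=M^{1-1/\kappa}v$ and used $\int_0^\infty w(v^\kappa)\,dv<\infty$.

The same lemmas bound a single gap by $C\rho w(M^{1-\kappa})\le\rho K$, where $K=C(1+(\kappa-1)\ln T)^2$. By the restart rule, (8) is at most $C(\ln T)/\rho+\rho K$. The total regret is at most the sum of the epoch regrets. Summing two geometric series bounds it by $C(\ln T)/\rho_{\rm last}+2K$.

If there is no restart, this proves the theorem. Otherwise, the last completed epoch exceeded its threshold $B=(\ln T)/(2\rho_{\rm last})$. When $\kappa=1$, (9) gives $B\le C\ln T$. When $\kappa>1$, it gives $B\le C(N+T\ln T/B)^{1-1/\kappa}$, which implies $B\le C(T\ln T)^\alpha$. ∎

### B.5. Proof of Proposition 3.9

Let $(g,y)$ be a certificate of value $\kappa>1$. Put $S=\{g\le1\}$ and $E=\{g\ge\kappa\}$.

We first check that $\gamma\triangleq\min_{\mathcal X}g$ is zero. Since $S$ is non-empty, $\gamma\le1$. If $\gamma=1$, then $g-1$ exposes $S$, so $y\in\operatorname{cl}(S)=S$, which is impossible. If $0<\gamma<1$, then $(g-\gamma)/(1-\gamma)$ gives a certificate of value greater than $\kappa$.

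*Two sources.* For small $\epsilon>0$, the distribution $q^0\propto h\epsilon^g$ belongs to the model. Its normaliser lies in $[1,C_1]$, where $C_1=NH$. Hence $q^0\ge\epsilon/C_1$ on $S$, and $q^0(E)\le C_1\epsilon^\kappa$.

Take $r,r'$ from (F1) and any $x_0\in S$. Since $y\notin\operatorname{aff}(\mathcal X\setminus E)$, there is an affine $f$ vanishing on $\mathcal X\setminus E$ with $f(y)=1$. Write $\|f\|=\max_{\mathcal X}|f|$ and define
$$p^0=q^0+\frac{\epsilon}{2C_1}(r'-r),\qquad p^1=p^0+5C_1\|f\|\epsilon^\kappa(\mathbf 1_y-\mathbf 1_{x_0}).$$
Then $p^0\ge q^0/2$ and $p^0(y),p^0(x_0)\ge c\epsilon$. Since $\kappa>1$, both are positive distributions for small $\epsilon$. Bounding KL by the $\chi^2$-divergence gives
$$d_{\rm KL}(p^1\Vert p^0)\le C\epsilon^{2\kappa-1}.\tag{10}$$

*No parameter suits both.* The distributions $p^0$ and $q^0$ have equal means. Let $q^1$ be the member of the model with the mean of $p^1$. Then
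$$\|f\|\,q^1(E)\ge\mathbb E_{q^1}f=\mathbb E_{q^0}f+5C_1\|f\|\epsilon^\kappa\ge4C_1\|f\|\epsilon^\kappa.$$
By (1), the excess risk of $\eta$ under $p^i$ is $d_{\rm KL}(q^i\Vert p_\eta)$, which is at least $(\sqrt{q^i(E)}-\sqrt{p_\eta(E)})^2$. So for every $\eta$,
$$d_{\rm KL}(q^0\Vert p_\eta)+d_{\rm KL}(q^1\Vert p_\eta)\ge\tfrac12\Big(\sqrt{q^1(E)}-\sqrt{q^0(E)}\Big)^2\ge\tfrac12C_1\epsilon^\kappa.\tag{11}$$

*Testing.* Take $\epsilon=cT^{-1/(2\kappa-1)}$ with $c$ small. By (10) and Pinsker's inequality, the two laws of any sample of size at most $T$ are within total variation $1/2$. Integrate (11) against the minimum of these laws. For any estimator, randomised or not, the two expected excess risks then sum to at least $C_1\epsilon^\kappa/4$. This proves the batch bound.

Under an i.i.d. source, the expected regret is at least the sum of the expected excess risks of $\eta_1,\dots,\eta_T$. One of the two sources therefore forces expected regret at least $C_1T\epsilon^\kappa/8=cT^\alpha$. ∎

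### B.6. Proof of Theorem 3.6

*Case $\kappa>1$.* Propositions 3.8 and 3.9 give the online rate and the batch lower bound. For the batch upper bound, run the forecaster of Proposition 3.8 and return $T^{-1}\sum_t\eta_t$. By convexity of $A$, its expected excess risk is at most $CT^\alpha/T$.

*Case $\kappa=1$, online.* Theorem 3.7 gives the upper bound. For the lower bound, restrict the comparator to a closed ball of natural parameters. The minimax regret over all forecasters, proper or not, is then $\frac d2\ln T+O(1)$ (Rissanen, 1996).

*Case $\kappa=1$, batch.* For the lower bound, take two members of the model with parameters near zero and at distance $c/\sqrt T$. Their KL divergence and squared Hellinger distance both have order $1/T$, so the testing argument above gives $\mathcal E_T\ge c/T$.

For the upper bound, let $p$ be a positive distribution and $q=q_p$. The function $-L(p)$ is the convex conjugate of $A$ at the mean of $p$. Its second derivative in a direction $u$ with $\sum_xu(x)=0$ is therefore
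$$\sup\Big\{\Big(\sum_xu(x)f(x)\Big)^2:\ f\text{ affine},\ \mathbb E_qf=0,\ \mathbb E_qf^2=1\Big\}.$$
By (4) and Lemma 3.4(3), every such $f$ has $p(y)f(y)^2\le C$ for all $y$. By Cauchy–Schwarz, the second derivative is at most $C\sum_xu(x)^2/p(x)$, which is $C$ times that of $\sum_xp(x)\ln p(x)$.

Integrating along a segment compares the two Bregman divergences. For positive $\tilde p$ we obtain
$$\mathbb E_p\ell_{\eta^*(\tilde p)}-L(p)\le C\,d_{\rm KL}(p\Vert\tilde p).$$
This extends to all $p$ because $L$ is upper semicontinuous. Now let $\tilde p$ be the add-one estimate. Jensen's inequality and $\mathbb E[1/(1+\mathrm{Bin}(T,\theta))]\le1/((T+1)\theta)$ give
$$\mathbb E\,d_{\rm KL}(p\Vert\tilde p)\le\ln\mathbb E\sum_x\frac{p(x)^2}{\tilde p(x)}\le\ln\frac{T+N}{T+1}\le\frac NT.\qquad∎$$

## C. Proof of Proposition 3.8

The construction joins the Shannon entropy to a Tsallis-type entropy at small masses. Hybrid entropies have been used for other purposes in bandit problems (Zimmert et al., 2019). We may assume that $T$ exceeds a constant.

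**A surrogate loss.** Put $b=1/(2\kappa)$. For $\delta\in[0,1]$ and affine $g$, define
$$\psi_\delta(u)=\max\{e^{-u},\delta^{1-b}e^{-bu}\},\qquad\phi_\delta(u)=\int_u^\infty\psi_\delta(v)\,dv,$$
$$\Lambda_\delta(g,y)=g(y)+\sum_xh(x)\phi_\delta(g(x))-1,\qquad W(n,\delta)=\min_g\sum_yn(y)\Lambda_\delta(g,y).$$
For positive $n$, the objective is coercive and strictly convex, so its minimiser exists and is unique. If $g$ has linear part $-\eta$, then
$$0\le\ell_\eta(y)=g(y)+\ln\sum_xh(x)e^{-g(x)}\le\Lambda_\delta(g,y).\tag{12}$$
The last inequality is an equality for $\delta=0$ and $g=\ell_\eta$, so $W(n,0)=L(n)$.

The second branch of $\psi_\delta$ is active only for $u\ge\ln(1/\delta)$. Hence $0\le\partial_\delta\phi_\delta\le1/b$, and
$$W(n,\delta)-W(n,\delta')\le C\nu(\delta-\delta')\qquad\text{for }\delta'\le\delta.\tag{13}$$

**The forecaster.** Fix $\beta$ with $(\kappa-1)/(2\kappa)<\beta<\alpha$, and let $\lambda=T^\beta$. Put
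$$n_t=\lambda\mathbf 1+\sum_{s\le t}\mathbf 1_{x_s},\qquad\nu_t=N\lambda+t,\qquad\delta_t=\nu_t^{\alpha-1},\qquad M=\nu_T\le CT.$$
In round $t$, play minus the linear part of the minimiser defining $W(n_{t-1},\delta_{t-1})$.

**One round.** Write $n,\nu,\delta,g$ for the quantities used in round $t$, and $y=x_t$. The first-order conditions say that $q=h\,\psi_\delta(g)$ is a distribution with the same mean as $n/\nu$. Since $e^{-g}\le q\le1$, we have $g\ge0$ on $\mathcal X$.

For affine $f$, define
$$D(f)=\sum_xh(x)\big[\phi_\delta(g(x)+f(x))-\phi_\delta(g(x))+\psi_\delta(g(x))f(x)\big].$$
We have $\phi_\delta''\ge b\psi_\delta$ almost everywhere, and $\ln\psi_\delta$ is $1$-Lipschitz. Taylor's formula for $|f(x)|\le1$, and convexity beyond that range, give
$$D(f)\ge c\sum_xq(x)\min\{f(x)^2,|f(x)|\}.\tag{14}$$
Expanding the updated objective about $g$ gives
$$\sigma_t\triangleq\Lambda_\delta(g,y)+W(n,\delta)-W(n+\mathbf 1_y,\delta)=\sup_f\big[\mathbb E_qf-f(y)-(\nu+1)D(f)\big].$$

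Suppose $y\in\operatorname{aff}\{q\ge\theta\}$ for some $\theta\in(0,1]$. By (14), Jensen's inequality and Lemma 3.4(3),
$$\mathbb E_qf-f(y)\le C_2\big(\sqrt{D(f)/\theta}+D(f)/\theta\big).$$
Maximising over the value of $D(f)$ shows that
$$\nu\theta\ge2C_2\quad\Longrightarrow\quad\sigma_t\le\frac{C_2^2}{2\nu\theta}.\tag{15}$$

**Choosing $\theta$.** Let $\epsilon=n(y)/\nu$ and $\xi=\min\{\epsilon,\delta(\epsilon/\delta)^{2\kappa}\}$. By Lemma 3.4(2), $y\in\operatorname{cl}\{q\ge c_1\epsilon\}$. On $\{q\ge c_1\epsilon\}$, either branch of $\psi_\delta$ gives $e^{-g}\ge c\xi$.

Lemma 3.4(1) now gives $y\in\operatorname{aff}\{e^{-g}\ge(c\xi)^\kappa\}$. Since $\delta^{1-b}=\nu^{-1/2}$ and $\kappa b=1/2$, we may take
$$\nu\theta=c\max\{\nu\xi^\kappa,\sqrt{\nu\xi}\}.$$
There are two types of round.

- If $n(y)<\nu^\alpha$, then $\nu\xi=n(y)^{2\kappa}\nu^{1-\kappa}$. Hence $\nu\theta\ge c\lambda^\kappa M^{(1-\kappa)/2}$.
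- If $n(y)\ge\nu^\alpha$, then $\xi=\epsilon$. Hence $\nu\theta\ge c\max\{n(y)^\kappa M^{1-\kappa},\sqrt{n(y)}\}\ge c\sqrt\lambda$.

By the choice of $\beta$, both lower bounds diverge with $T$, so (15) applies in every round. There are at most $N(M^\alpha+1)$ rounds of the first type, each with $\sigma_t\le C$. The weight $n(y)$ grows by one whenever $y$ occurs, so rounds of the second type contribute at most
$$CN\int_0^\infty\min\{u^{-1/2},M^{\kappa-1}u^{-\kappa}\}\,du\le CM^\alpha,$$
where the integral is split at $u=M^{2\alpha}$. Thus $\sum_t\sigma_t\le CT^\alpha$.

**Summation.** Combine (12), the definition of $\sigma_t$, (13) and $W(n_0,\delta_0)\ge0$. Telescoping gives
$$\sum_{t=1}^T\ell_{\eta_t}(x_t)\le L(n_T)+C\nu_T\delta_T+C\sum_{t=1}^T\nu_t(\delta_{t-1}-\delta_t)+\sum_{t=1}^T\sigma_t.$$
Here $\nu_T\delta_T=M^\alpha$ and $\nu_t(\delta_{t-1}-\delta_t)\le2\nu_{t-1}^{\alpha-1}$, so the last three terms total $O(T^\alpha)$. By Proposition 3.1, $L(n_T)$ exceeds the comparator's loss by at most $C\lambda\ln T$, which is $O(T^\alpha)$ because $\beta<\alpha$. ∎
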